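# Proximal Elliptic Regularization and the Critical Hölder Exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** The exact proximal point method in $H^1$, with parameters bounded and separated from zero, is studied for the planar Dirichlet problem of prescribed mean curvature, assumed to be solvable in $H^1$. We determine the Hölder regularity of the curvature $p$ that is needed for convergence in the energy norm.

For a smooth domain and smooth boundary values, and under Serrin's strict boundary condition, $p\in C^{0,1/3}$ implies strong convergence from every starting point and linear convergence from every starting point in $H^2$. In contrast, for each $\alpha<1/3$ and each bounded Lipschitz domain there are affine boundary values and a compactly supported $p$, arbitrarily small in $C^{0,\alpha}$, such that the problem is solvable but the convergence is only weak from an open dense set of starting points.

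**Keywords:** proximal point method, elliptic regularization, prescribed mean curvature, strong convergence, Sobolev gradients.

**AMS subject classification:** 47J25, 35J93, 49Q05, 65K10, 90C25

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded domain with Lipschitz boundary $\Gamma$, and let $g\in H^1(\Omega)$, $p\in L^2(\Omega)$. Put $f(\xi)=\sqrt{1+|\xi|^2}$ and $a=\nabla f$. The Dirichlet problem of prescribed mean curvature

$$-\operatorname{div}a(\nabla u)=p\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma \tag{1}$$

is understood here as the minimization of

$$J(u)=\int_\Omega\big(f(\nabla u)-pu\big)\,dx\quad\text{on}\quad K=g+H^1_0(\Omega).$$

The equation is not uniformly elliptic. Kaplan and Tichatschke [10] proposed to treat it by the proximal point method of Martinet [13] and Rockafellar [16] in the metric of $H^1$. All auxiliary problems are then uniformly elliptic, with a common constant. For a finite element version and a solution in $H^2\cap W^{1,\infty}$ they proved convergence in $W^{1,1}$ ([10], Theorem 3 and Remark 6). In $H^1$, where the method is set up, they obtained only weak convergence.

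General theory cannot close this gap. Güler [8], building on Baillon's example for gradient flows [1], showed that the proximal point method need not converge strongly. Further examples come from Hundal's construction [9], see [2] and the recent simplification by Bauschke and Tung [3]. These examples use sets or functionals designed for the purpose in an abstract Hilbert space. They do not say whether the phenomenon occurs for a fixed classical integrand, where only the data can be chosen.

We show that it occurs for the area integrand, and we locate the threshold. Suppose that the parameters of the exact method are bounded and separated from zero.

- Let $\Gamma$ and $g$ be smooth, let $|p|$ be smaller than the curvature of $\Gamma$ on $\Gamma$, and let (1) be solvable in $H^1$. If $p\in C^{0,1/3}(\bar\Omega)$, the method converges strongly from every starting point and linearly from every starting point in $H^2$ (Theorem 1).
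- For every $\alpha<1/3$ there are solvable problems with affine $g$ and compactly supported $p$, arbitrarily small in $C^{0,\alpha}$, for which strong convergence fails on an open dense set of starting points (Theorem 2).

The second statement is the main result. We know of no published example of this kind for (1).

Its proof rests on the observation that, near a vertical tangent plane, the error behaves like the potential in an electrical circuit. The squared norm is the stored energy, and the shape of the solution determines conductors, capacitors and diodes. We build a surface on which the stored energy passes to ever smaller scales with summable losses. Moving through an orthonormal sequence by small steps is the idea behind [1] and [9]. Two further ingredients are borrowed from electronics: stepwise charging of a capacitor [18], and the "valley-fill" arrangement, in which capacitors are charged in series and discharged in parallel.

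Section 2 describes the method. Section 3 contains the positive result and a criterion for the failure of strong convergence. The example is constructed in Section 4, and Section 5 comments on the scope of the results.

## 2 Proximal elliptic regularization

We equip $V=H_0^1(\Omega)$ with the inner product

$$\langle v,w\rangle=\int_\Omega(\nabla v\cdot\nabla w+c_0vw)\,dx$$

and the corresponding norm $\|\cdot\|$. Here $c_0\in\{0,1\}$ is fixed, so both norms suggested in [10] are covered. The parameters satisfy

$$0<\underline\chi\le\chi_k\le\bar\chi<\infty. \tag{2}$$

**Method:** *Given $u^1\in K$, define*

$$u^{k+1}=\arg\min\{J(u)+\chi_k\|u-u^k\|^2:\ u\in K\}.$$

This is the method of [10] without discretization and with exact steps. Each step is a nonexpansive mapping.

Suppose that (1) has a solution $u^*\in K$. It is unique by strict convexity. We write $v^k=u^k-u^*$ and

$$\Phi(v)=J(u^*+v)-J(u^*)=\int_\Omega F(x,\nabla v)\,dx, \tag{3}$$

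where

$$F(x,\xi)=f(\nabla u^*+\xi)-f(\nabla u^*)-a(\nabla u^*)\cdot\xi\ge0 .$$

With $\sigma(v)=a(\nabla u^*+\nabla v)-a(\nabla u^*)$, we have for all $z\in V$

$$2\chi_k\langle v^{k+1}-v^k,z\rangle+\int_\Omega\sigma(v^{k+1})\cdot\nabla z\,dx=0, \tag{4}$$

and hence, by convexity,

$$\|v^{k+1}-z\|^2\le\|v^k-z\|^2+\chi_k^{-1}\big(\Phi(z)-\Phi(v^{k+1})\big). \tag{5}$$

The choices $z=0$ and $z=v^k$ show that $\|v^k\|$ and $\Phi(v^k)$ are nonincreasing and that $\sum\Phi(v^k)<\infty$. Consequently $v^k\rightharpoonup0$.

**Remark 1** Since $\Phi(v^k)\to0$ and $f$ is strictly convex, $\nabla v^k\to0$ in measure. Thus $u^k\to u^*$ in $W^{1,q}(\Omega)$ for all $q<2$. Only concentration can prevent convergence in $H^1$. ◇

The positive result uses the following conditions.

**Assumption 1**

(1-i) $\Gamma$ and $g$ are of class $C^\infty$;

(1-ii) $|p|<\kappa$ on $\Gamma$, where $\kappa$ is the curvature of $\Gamma$ (positive for a disc);

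(1-iii) problem (1) has a solution $u^*\in K$;

(1-iv) $p\in C^{0,1/3}(\bar\Omega)$.

Condition (1-ii) is the strict form of Serrin's condition [17]. Below, $c$ and $C$ denote positive constants, and $\varphi$ is the convex function $\varphi(y)=y^2/(1+y)$, $y\ge0$.

## 3 Convergence analysis

We begin with the argument of Bruck [4] for even functionals, in the form due to Okochi [15].

**Lemma 1** *If $\nabla u^*\in L^\infty$, then*

$$c\,\varphi(|\xi|)\le F(x,\xi)\le C\varphi(|\xi|), \tag{6}$$

*and $\|v^k\|\to0$ for every starting point.*

**Proof.** For $|\xi|\le1$, (6) follows from the bounds on the Hessian of $f$. For $|\xi|\ge1$ it follows from convexity and $F\le2|\xi|$.

With $\vartheta=c/C$ we obtain $\Phi(-\vartheta v)\le\Phi(v)$. For $k<j$, apply (5) with $z=-\vartheta v^j$ to the steps from $k$ to $j$. This gives

$$(1+\vartheta)^2\|v^j\|^2\le\|v^k+\vartheta v^j\|^2.$$

Let $j\to\infty$ and then $k\to\infty$. As $v^j\rightharpoonup0$, the limit $\varrho$ of $\|v^k\|$ satisfies $(1+\vartheta)^2\varrho^2\le(1+\vartheta^2)\varrho^2$. Hence $\varrho=0$. □

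The classical interior gradient estimate requires a Lipschitz continuous $p$. In the next lemma it is replaced by the finiteness of the Dirichlet integral. We use two known facts.

**(R1)** A set that locally minimizes the perimeter minus the integral of a bounded function, in an open subset of $\mathbb R^3$, has a $C^{1,\gamma}$ boundary for some $\gamma>0$. If these functions tend to zero uniformly, a subsequence of the sets converges locally to a perimeter minimizer. Limits of boundary points are then boundary points, and the normals converge ([12], Chapts. 21, 26, 28).

**(R2)** The subgraph of a local minimizer of the area functional locally minimizes the perimeter. A bounded function whose subgraph locally minimizes the perimeter is smooth ([6], Chapt. 14). The first statement remains valid with the term $-\int pu$, because the vertical rearrangement in its proof preserves the integral of $p$.

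**Lemma 2** *Under Assumption 1, $u^*\in C^2(\bar\Omega)$.*

**Proof.** Write $u=u^*$.

*Step 1: a boundary estimate.* Test (1) with $(u-t)_+$, $t\ge\max g$. Use $a(\xi)\cdot\xi\ge|\xi|-1$ and the embedding $W_0^{1,1}\subset L^2$. For large $t$, the function $y(t)=\int(u-t)_+dx$ then satisfies

$$y\le C|\{u>t\}|^{3/2}=C(-y')^{3/2}.$$

So $y$ vanishes for some finite $t$. The same applies to $-u$, and $u$ is bounded.

Let $d=\operatorname{dist}(\cdot,\Gamma)$. By (1-ii), $-\Delta d>|p|$ on a closed collar of $\Gamma$. On this collar

$$\operatorname{div}a(\nabla(g\pm Ld))\to\pm\Delta d\quad\text{uniformly as }L\to\infty.$$

For large $L$ the functions $g\pm Ld$ are therefore barriers, and the weak comparison principle yields

$$|u-g|\le Ld\quad\text{in }\Omega. \tag{7}$$

*Step 2: there are no vertical tangent planes.* By (R1) and (R2), the subgraph $U=\{(x,t):t<u(x)\}$ has a $C^{1,\gamma}$ boundary in $\Omega\times\mathbb R$. Suppose that some tangent plane is vertical. After a translation and a rotation of the $x$-plane, we have near the origin

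$$U=\{x_1>\eta(s,t)\},\qquad s=x_2,\qquad \eta(0)=0,\quad D\eta(0)=0,\quad \eta_t\ge0 .$$

Moreover $\operatorname{div}a(D\eta)=p(\eta,s)$, and $\eta\in C^2$ by Schauder theory.

For small $h>0$, the function $w_h(s,t)=\eta(s,t+h)-\eta(s,t)\ge0$ solves

$$\operatorname{div}(\mathcal A_hDw_h)=p_h,\qquad |p_h|\le Cw_h^{1/3},$$

in a fixed disc $B_{r_0}$. The matrices $\mathcal A_h$ are uniformly bounded and uniformly elliptic. Put $\mu(h)=w_h(0,0)$ and $S(r)=\sup_{B_r}w_h$. The Harnack inequality ([5], Theorems 8.17 and 8.18) gives

$$S(r)\le C\big(\mu(h)+r^2S(4r)^{1/3}\big),\qquad r\le r_0/4 .$$

Hence $\Theta=\sup_{R\le r\le r_0}S(r)r^{-3}$ satisfies $\Theta\le C(\mu(h)R^{-3}+\Theta^{1/3}+1)$. It follows that

$$S(R)\le C(\mu(h)+R^3),\qquad 0<R\le r_0. \tag{8}$$

The oscillation estimate ([5], Theorem 8.22) and (8) give, with some $\gamma_0>0$ and for $2h\le R\le r_0$,

$$|w_h(0,h)-w_h(0,0)|\le C(h/R)^{\gamma_0}\big(\mu(h)+R^3\big).$$

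Take for $R$ a large fixed multiple of $h$. Since $\mu(2h)=w_h(0,0)+w_h(0,h)$, we obtain

$$\mu(2h)\le3\mu(h)+Ch^3.$$

We iterate this inequality. As $\mu(h)=O(h^2)$, the terms $3^j\mu(2^{-j}h)$ tend to zero, and so $\mu(h)\le Ch^3$. By (8), $w_h(s,0)\le Ch^3$ for $0\le s\le h$.

For almost every $s$, the function $u(\cdot,s)$ is absolutely continuous and $u(\eta(s,t),s)=t$. Therefore

$$h^2\le w_h(s,0)\int_{\eta(s,0)}^{\eta(s,h)}|\partial_1u|^2dx_1 .$$

Integrating over $0<s<h$, we find that $|\partial_1u|^2$ has integral at least $c$ over a set of measure $O(h^4)$. This contradicts $u\in H^1$. Thus no tangent plane is vertical, and $u\in C^1(\Omega)$.

*Step 3: the gradient is bounded.* Suppose that $|\nabla u(x^j)|\to\infty$. Then $d_j=d(x^j)\to0$. By (7), the functions

$$y\mapsto d_j^{-1}\big(u(x^j+d_jy)-u(x^j)\big)$$

are uniformly bounded on the unit disc. Their mean curvatures tend to zero uniformly. By (R1) and (R2), along a subsequence their normals at the origin converge to the normal of a smooth graph. This is a contradiction.

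So $u$ is Lipschitz continuous and (1) is uniformly elliptic along $u$. The global $C^{1,\gamma}$ and Schauder estimates ([11], Chapt. IV; [5], Chapt. 6) complete the proof. □

The rate of convergence depends on an estimate for second derivatives. It starts from a classical integration by parts, cf. [7], Section 3.1.

**Lemma 3** *Under Assumption 1, every $v\in V\cap H^2(\Omega)$ satisfies*

$$\int_\Omega\operatorname{div}\sigma(v)\,\Delta v\,dx\ge-C\,\Phi(v)^{1/2}\|v\|_{H^2},\qquad \|v\|^2\le C\,\Phi(v)\big(1+\|v\|_{H^2}\big). \tag{9}$$

**Proof.** By density we may assume that $v$ is smooth. Put $\sigma=\sigma(v)$ and $\bar w=\min(|\nabla v|,1)$. By (6), $\|\bar w\|_{L^2}^2\le C\Phi(v)$.

Let $\mathbf n$ and $\mathbf t$ be the outer normal and the unit tangent, and let $l$ be the arc length. On $\Gamma$ we have $\nabla v=\lambda\mathbf n$ with a scalar function $\lambda$, and

$$\int_\Omega\operatorname{div}\sigma\,\Delta v\,dx=\int_\Omega\sum_{i,j}\partial_j\sigma_i\,\partial_{ij}v\,dx+\int_\Gamma\Big(\kappa\,\sigma\cdot\nabla v-\frac{d\lambda}{dl}\,\sigma\cdot\mathbf t\Big)dl .$$

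Since $Da\ge0$ and $D^2u^*$ is bounded, the first integrand on the right is at least $-C\bar w|D^2v|$. Also $\kappa\,\sigma\cdot\nabla v\ge0$.

For the last term introduce

$$\Psi(l,y)=\int_0^y\mathbf t\cdot\big(a(\nabla u^*+y'\mathbf n)-a(\nabla u^*)\big)\,dy'.$$

From $|Da(\xi)|\le1/f(\xi)$ we get $|\Psi_l(l,y)|\le C\varphi(|y|)$. The derivative of $\Psi(l,\lambda(l))$ has integral zero over $\Gamma$. Together with the trace inequality in $W^{1,1}$, this gives

$$\Big|\int_\Gamma\frac{d\lambda}{dl}\,\sigma\cdot\mathbf t\,dl\Big|\le C\int_\Gamma\varphi(|\nabla v|)\,dl\le C\int_\Omega\bar w\,\big(|\nabla v|+|D^2v|\big)dx .$$

The first inequality in (9) follows.

For the second, write $|\nabla v|=\bar w+w$ with $w=(|\nabla v|-1)_+$. Then $\|w\|_{L^1}\le C\Phi(v)$, and Nash's inequality in the plane gives $\|w\|_{L^2}^2\le C\|w\|_{L^1}\|w\|_{H^1}$. □

**Theorem 1** *Let Assumption 1 and (2) hold. Then:*

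*(i) $u^k\to u^*$ strongly in $H^1(\Omega)$ for every $u^1\in K$;*

*(ii) if $u^1\in K\cap H^2(\Omega)$, then $\|u^k-u^*\|\le C\varrho^k$, with $C>0$ and $\varrho<1$ depending on $u^1$, the data and the bounds in (2).*

**Proof.** Part (i) follows from Lemmata 1 and 2.

For (ii), write (4) as

$$2\chi_k\Lambda(v^{k+1}-v^k)=\operatorname{div}\sigma(v^{k+1}),\qquad\Lambda=-\Delta+c_0 .$$

This equation is uniformly elliptic, so $v^k\in H^2$ for all $k$ by the method of difference quotients. The quantity $N_k=\|\Lambda v^k\|_{L^2}$ is equivalent to $\|v^k\|_{H^2}$. Multiply the equation by $\Lambda v^{k+1}$ and use (9) and $\sigma(v)\cdot\nabla v\ge0$. Together with (5) for $z=0$, we obtain

$$N_{k+1}\le N_k+C\Phi(v^{k+1})^{1/2},\qquad\Big(1+\frac c{1+N_{k+1}}\Big)\|v^{k+1}\|^2\le\|v^k\|^2 .$$

Since $\sum\Phi(v^k)<\infty$, the first inequality gives $N_k\le C\sqrt k$. The second then gives $\|v^k\|\le Ce^{-c\sqrt k}$. As $\Phi(v)\le\|v\|^2/2$, the series $\sum\Phi(v^k)^{1/2}$ converges. Hence $N_k$ is bounded, and the second inequality yields the linear rate. □

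We now drop Assumption 1, keeping only the existence of $u^*$. The following condition excludes strong convergence. Checking it requires no knowledge of the iterates.

**Assumption 2** There are $z_j\in V$ and summable positive sequences $\{E_j\}$, $\{\epsilon_j\}$ such that

(2-i) $\|z_j\|\to1$ and $\|\nabla z_j\|_{L^1}\to0$;

(2-ii) $\Phi(z_j)\le E_j$;

(2-iii) $\langle v,z_j-z_{j+1}\rangle\le\epsilon_j$ whenever $\|v\|\le1$ and $\Phi(v)\le E_j$.

**Lemma 4** *Under Assumption 2 and (2), the starting points for which $\{u^k\}$ does not converge strongly form an open dense subset of $K$.*

**Proof.** The set is open because the steps are nonexpansive.

We claim that an error sequence with $\|v^1\|\le1$ and $\|v^k\|\to0$ satisfies, for every $i$,

$$2\langle v^1,z_i\rangle\le\|v^1\|^2+\Sigma_i,\qquad\Sigma_i=\sum_{j\ge i}\big(E_j/\underline\chi+2\epsilon_j\big). \tag{10}$$

Put $\Psi_j(v)=\|v\|^2-2\langle v,z_j\rangle$ and $k_{i-1}=1$. For $j\ge i$, let $k_j$ be the least $k>k_{j-1}$ with $\Phi(v^k)\le E_j$.

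By (5) and (2-ii), $\Psi_j$ does not increase in the steps from $k_{j-1}$ to $k_j-1$. In the next step it increases by at most $E_j/\underline\chi$. By (2-iii),

$$\Psi_{j+1}(v^{k_j})\le\Psi_j(v^{k_j})+2\epsilon_j.$$

Thus $\Psi_{j+1}(v^{k_j})\le\Psi_i(v^1)+\Sigma_i$. The left side tends to zero, which proves (10).

Now let $\{v^k\}$ be any error sequence that converges strongly, and let $0<\varepsilon<2/9$. Choose $k_0$ with $\|v^{k_0}\|\le\varepsilon$. Let $w_i^k$ be the error sequence starting from $v^1+\varepsilon z_i$. For large $i$ we have $\|w_i^{k_0}\|\le3\varepsilon$.

By (4) and $|\sigma|\le2$, one step changes $\langle w_i^k,z_i\rangle$ by at most $\|\nabla z_i\|_{L^1}/\underline\chi$. Moreover, (2-i) implies $z_i\rightharpoonup0$. Hence

$$\langle w_i^{k_0},z_i\rangle\to\varepsilon\quad\text{as }i\to\infty.$$

Since $2\varepsilon>9\varepsilon^2$, the sequence $\{w_i^k\}_{k\ge k_0}$ violates (10) for large $i$. So it does not converge strongly, and density follows. □

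## 4 A problem with only weak convergence

We assume $0\in\Omega$. The solution $u^*$ is constructed first, and $p$ is defined as its mean curvature.

### 4.1 Nearly vertical graphs

Let $\eta\in C^2(\mathbb R^2)$ and $\nu=\eta_t$. Suppose that $\nu,|\eta_s|\le1/10$, that $\nu>0$ off the origin, and that $T(s,t)=(\eta(s,t),s)$ is a homeomorphism of the plane. Define $u^*$ by $u^*(T(s,t))=t$.

We identify functions of $x$ with their compositions with $T$ and write $D=(\partial_s,\partial_t)$. Then

$$dx=\nu\,ds\,dt,\qquad\partial_1v=v_t/\nu,\qquad\partial_2v=v_s-\eta_s\,\partial_1v. \tag{11}$$

In particular, $\Phi(v)=\int G\,ds\,dt$ with $G=\nu F(x,\nabla v)$.

**Lemma 5** *Almost everywhere,*

*(a) $G\ge\frac3{16}\nu^2\varphi(|Dv|)$;*

*(b) $G\le2\nu^2|Dv|^2$ if $v_t\ge-\frac12$ and $\nu|Dv|\le\frac12$;*

*(c) $v_t\ge-1-2G$.*

**Proof.** Put

$$X=\nu(1,\nabla u^*)=(\nu,1,-\eta_s),\qquad e=X/|X|,\qquad Y=\nu(1,\nabla u^*+\nabla v).$$

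Then $G=|Y|-Y\cdot e$. By (11), $Y=(1+v_t)X+Z$ with $Z=\nu(-v_t,0,v_s)$. Since $e_1^2+e_3^2\le1/4$,

$$\tfrac34|Z|^2\le|Z|^2-(Z\cdot e)^2=G\,(|Y|+Y\cdot e)\le|Z|^2 .$$

Now (a) follows from $|Y|\le2(1+|Dv|)$. Under the hypotheses of (b) we have $Y\cdot e\ge1/4$, which gives (b). Finally, if $Y_2=1+v_t\le0$, then $Y\cdot e\le|Y|/2$, and so $G\ge|Y_2|/2$. This gives (c). □

Thus $\nu^2$ acts as a conductivity, while $\|v\|^2$ is essentially $\int v_t^2/\nu\,ds\,dt$. By (b) and (c), $v$ may rise steeply across a thin horizontal layer with small $\nu$, but it cannot fall.

### 4.2 The network

With $\omega_0=1$, define for $m\ge1$

$$q_m=m^3,\qquad n_m=q_m^2,\qquad M_m=2^{m^7},\qquad\omega_m=\frac{\omega_{m-1}}{q_mM_m}.$$

Only large $m$ will be used. When $m$ is fixed we omit it, and a prime refers to $m+1$. The lengths and weights of *stage* $m$ are

$$\begin{gathered}\ell=\omega M^2,\quad r=3\omega M^3,\quad h=\omega M^{-6},\quad\hat h=\omega M^{-2},\quad\tau=\omega M^{-70},\\ \beta=\omega^2M^9,\qquad\gamma_k=2^{-k}\omega^2M^{30},\qquad\bar\gamma=\omega^2M^{50}.\end{gathered} \tag{12}$$

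We write $X\lesssim Y$ if $X\le M^{o(1)}Y$ as $m\to\infty$, uniformly in all other variables. The following relations are used throughout:

$$q,\,2^n\lesssim1,\qquad M_{m\pm1}=M^{1+o(1)},\qquad\omega_{m\pm1}=\omega M^{\mp1+o(1)},\qquad M=\omega^{-o(1)} .$$

**Strips.** Stage $m$ consists of vertical strips in the $(s,t)$-plane. They lie over the intervals

$$I_j=r+j(\ell+3\omega)+[0,\ell]\subset[r,2r],\qquad0\le j\le2M-1,$$

and over one wide interval $I^*$. The latter begins $3\omega'$ to the right of the last interval of stage $m+1$ and ends at $r-3\omega$. The intervals of length $3\omega$ on either side of the $I_j$ are the *gaps* of stage $m$.

**Tiles.** The tile in strip $j$ and row $i$ is $Q(j,i)=I_j\times[(i-1)\ell+\varepsilon,\,i\ell]$. The following tiles are present.

- For $j\ge1$, all rows $0\le i\le3n$. Here $\varepsilon=h$ if $j$ is odd and $i\equiv2$ (mod 3). We take $\varepsilon=0$ in three cases: $i=0$; $j=1$ and $i\equiv1$; $j=2M-1$ and $i\equiv0$. Otherwise $\varepsilon=\hat h$.
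- For $j=0$, the rows $0$ and $3k$ with $\varepsilon=0$, and the rows $3k+1$ with $\varepsilon=\hat h$, where $1\le k\le n$.
- Over $I^*$, the two tiles $I^*\times[-\ell,0]$ and $I^*\times[(3n'-1)\ell',\,(3n+1)\ell]$.

The rectangle between consecutive tiles of a strip is a *joint*. A joint is called a *capacitor* if its height is $h$, a *diode* if its height is $\hat h$, and *closed* if its height is $0$. All other joints have height at least $\ell'$.

**Links.** A link in row $i$ is the product of a gap and $[(i-\frac34)\ell,(i-\frac14)\ell]$. For $1\le k\le n$ there are *strong* links

- in row $0$, across every gap;
- between $I_j$ and $I_{j+1}$, $j\ge1$: in row $3k$, in row $3k-1$ if $j$ is odd, and in row $3k-2$ if $j$ is even;
- between $I^*$ and $I_0$, in row $3k+1$;
- between $I_{2M-1}$ and the wide strip of stage $m-1$, in row $3n$.

There is also a *weak* link $L_k$ between $I_0$ and $I_1$ in row $3k$.

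**Nodes.** Tiles connected by strong links and closed joints form a node. We name the nodes as follows, for $1\le k\le n$ and $1\le l\le M$:

- $P_0=P_0'$ is the node containing row $0$ of all stages;
- $P_k$ is the node of $Q(1,3k)$;
- $P^-_{kl}$ and $P^+_{kl}$ are the nodes of $Q(2l-1,3k-2)$ and $Q(2l-1,3k-1)$;
- $R_k$ is the node $Q(0,3k)$.

The upper tile over $I^*$ and the tiles $Q(0,3k+1)$ belong to $P'_{n'}$.

Write $X\prec Y$ if a diode or capacitor has the node $X$ below it and the node $Y$ above it. The complete circuit of stage $m$ is then

$$\begin{aligned}&\text{closed joints:}&&P^-_{k1}=P_{k-1},\qquad P^+_{kM}=P_k;\\&\text{capacitors:}&&P^-_{kl}\prec P^+_{kl};\\&\text{diodes:}&&P_{k-1}\prec P^-_{k,l+1}\prec P^+_{kl}\prec P_k\ \ (l<M),\qquad R_k\prec P'_{n'};\\&\text{weak links:}&&L_k\text{ joins }P_k\text{ and }R_k .\end{aligned} \tag{13}$$

The $M$ capacitors with a given $k$ form *cell* $k$.

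The circuit is meant to work as follows. The weak links will have decreasing conductivities, so the cells are emptied into the next stage one after another, with little loss. Each cell is charged in series and discharged in parallel. This lowers the voltage and allows the next stage to be much smaller.

### 4.3 The data

To each tile or link $Q$ of stage $m$ we assign a smooth function $0\le\psi_Q\le1$ with $|D^i\psi_Q|\le C_i\tau^{-i}$.

- For a tile $I\times[t_1,t_2]$, it equals $1$ on the *core* $I\times[t_1+\tau,t_2-\tau]$ and vanishes outside $(I+[-\tau,\tau])\times[t_1,t_2]$.
- For a link, it equals $1$ on the link and vanishes outside its $\tau$-neighbourhood.

Put $\gamma_Q=\gamma_k$ for $Q=L_k$, and $\gamma_Q=\bar\gamma$ otherwise. Fix a smooth function $0\le\theta\le1$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. For a large integer $m_0$ define

$$\nu_m=-(\beta_m-\beta_{m+1})\,\theta(s/r_m)\,\theta(t/r_m)+\sum_{Q\text{ of stage }m}\gamma_Q\psi_Q,$$

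$$\eta(s,t)=\beta_{m_0}t+\theta(t)\sum_{m\ge m_0}\int_0^t\nu_m(s,t')\,dt' . \tag{14}$$

For $|t|\le\frac12$ we thus have $\nu=b+\sum\gamma_Q\psi_Q$, with a background term $b$. With $\rho=\max(|s|,|t|)$ and $m>m_0$, it satisfies

$$\beta_m\le b\le\beta_{m-1}\ \text{ if }r_m\le\rho\le r_{m-1},\qquad b=\beta_m\ \text{ if }r_m\le\rho\le r_{m-1}/2. \tag{15}$$

In particular, $\nu=\beta_m$ on the capacitors of stage $m$.

**Lemma 6** *For large $m_0$, the function $\eta$ satisfies the conditions of Subsection 4.1. The function $u^*$ belongs to $H^1(\Omega)$ and solves (1) with $g=x_1/\beta_{m_0}$ and a compactly supported $p$. For every $\alpha<1/3$, $p\in C^{0,\alpha}(\bar\Omega)$ and $\|p\|_{C^{0,\alpha}}\to0$ as $m_0\to\infty$.*

**Proof.** The function $\nu_m$ is supported in $[-2r_m,2r_m]^2$, and $|D^i\nu_m|\le\omega_m^{2-i-o(1)}$ for $i\le3$. Hence the $m$-th term of (14) has $C^i$-norm at most $\omega_m^{3-i-o(1)}$ for $i\le3$. By interpolation the series converges in $C^{2,\vartheta}$ for every $\vartheta<1$. The function $\mathcal H=\operatorname{div}a(D\eta)$ satisfies

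$$\sup|\mathcal H|\le\omega_{m_0}^{1-o(1)},\qquad\|\mathcal H\|_{C^{0,\vartheta}}\le\omega_{m_0}^{1-\vartheta-o(1)}. \tag{16}$$

Also $\nu,|\eta_s|\le1/10$ for large $m_0$.

For $|t|\ge\frac12$ we have $|\nu-\beta_{m_0}|\le\omega_{m_0}^{3-o(1)}$. Since $r_{m-1}^2/\beta_m\lesssim M_m^{-1}$, (15) gives

$$\nu\ge\min(\rho^2,\beta_{m_0}/2),\qquad\int_{\rho\le r_{m_0}}\frac{ds\,dt}\nu\le\sum_{m>m_0}\frac{4r_{m-1}^2}{\beta_m}<\infty .$$

The first bound shows that $T$ is bijective and that

$$|u^*(x)-u^*(y)|\le C\big(|x-y|^{1/3}+|x-y|/\beta_{m_0}\big). \tag{17}$$

Off the origin, $u^*$ is of class $C^2$ and $|\nabla u^*|^2dx=(1+\eta_s^2)\nu^{-1}ds\,dt$. So the second bound shows that $u^*\in H^1(\Omega)$. Moreover, $u^*=x_1/\beta_{m_0}$ outside $[-\beta_{m_0},\beta_{m_0}]\times[-2r_{m_0},2r_{m_0}]$.

The graphs of $u^*$ and $\eta$ are the same surface. Hence (1) holds off the origin with

$$p(x)=\mathcal H(x_2,u^*(x)).$$

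As $a$ is bounded, it holds weakly in $\Omega$, and $u^*$ minimizes $J$ on $K$.

It remains to estimate $p$. If $|x-y|\le\beta_{m_0}^{3/2}$, use (17) and the second bound in (16) with $\vartheta=3\alpha$. Otherwise use the first bound in (16) and $\beta_{m_0}\ge\omega_{m_0}^2$. In both cases

$$|p(x)-p(y)|\le\omega_{m_0}^{1-3\alpha-o(1)}|x-y|^\alpha .\qquad\square$$

From now on $m_0$ is fixed and $m$ is sufficiently large.

### 4.4 Test functions

Let $(\cdot,\cdot)$ and $|\cdot|_2$ denote the inner product and norm of $L^2(\Omega)$. Let $e_k$ be the $L^2$-normalized indicator function of the $T$-image of cell $k$, and put $\bar e=q^{-1}\sum_{k\le n}e_k$. The functions $e_1,\dots,e_n,\bar e'$ are orthonormal.

For $v\in V$ and a strip over $I$, put

$$\bar v_I(t)=\frac1{|I|}\int_Iv(s,t)\,ds.$$

Let $w_{kl}$ be the upward increment of $\bar v_I$ across the capacitor between $P^-_{kl}$ and $P^+_{kl}$. From (11), $M\ell/(\beta h)=\omega^{-2}$ and $\omega=\omega'q'M'$ we obtain

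$$\omega\,(\partial_1v,e_k)=\frac1M\sum_lw_{kl},\qquad\omega\,(\partial_1v,\bar e')=\sum_{k,l}w'_{kl}. \tag{18}$$

The ideal transfer from stage $m$ to stage $m+1$ is described by

$$\zeta_i=\sum_{k\le n}A_k^ie_k+B^i\bar e',\qquad0\le i\le n.$$

Start with $A_k^0=1/q$ and $B^0=0$, so that $\zeta_0=\bar e$. In step $i$, let $\lambda_i>0$ solve

$$\sum_{k\le i}(A_k^{i-1}-\lambda_i)_+=B^{i-1}+\lambda_i .$$

Then set $A^i_k=(A_k^{i-1}-\lambda_i)_+$ for $k\le i$, $A^i_k=1/q$ for $k>i$, and $B^i=B^{i-1}+\lambda_i$.

By induction $\sum_{k\le i}A_k^i=B^i$. At $\lambda_i=0$ the left side of the equation exceeds the right side by $1/q$, so $\lambda_i$ exists and is unique. Furthermore,

$$\zeta_{i-1}-\zeta_i=\lambda_i\Big(\sum_{k\le i}e_k-\bar e'\Big)-\sum_{k\le i}\mu_{ik}e_k,\qquad0\le\mu_{ik}\le\lambda_i,\quad\mu_{ik}A_k^i=0. \tag{19}$$

**Lemma 7** *We have $\sum_i\lambda_i\le1$, $\ 1-1/q\le|\zeta_i|_2^2\le1$ and $|\zeta_n-\bar e'|_2\le2q^{-1/2}$.*

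**Proof.** By (19), $(\zeta_i,\zeta_{i-1}-\zeta_i)=0$. Hence

$$0\le|\zeta_{i-1}|_2^2-|\zeta_i|_2^2=(\zeta_{i-1},\zeta_{i-1}-\zeta_i)\le\lambda_i/q .$$

Thus $\sum\lambda_i=B^n\le|\zeta_n|_2\le1$, and the bounds for $|\zeta_i|_2$ follow. Next, $\sum_k(A_k^n)^2\le B^n/q\le1/q$. Therefore $B^n\ge(B^n)^2\ge1-2/q$, and $|\zeta_n-\bar e'|_2^2\le2-2B^n\le4/q$. □

We realize $\zeta_i$ by a function $z=z_{m,i}$. First assign values to the nodes, denoting each value by the name of its node. With $w=\omega B^i/(n'M')$, put

$$\begin{gathered}P_k=\omega(A_1^i+\dots+A_k^i),\quad P^-_{kl}=P_{k-1},\quad P^+_{kl}=P_k,\quad R_k=\min(P_k,\omega B^i),\\ P'_k=kM'w,\qquad P'^{\,-}_{kl}=P'_{k-1}+(l-1)w,\qquad P'^{\,+}_{kl}=P'_{k-1}+lw .\end{gathered}$$

All other nodes receive the value $0$. The values lie in $[0,q\omega]$. They respect (13) in every stage, with $\prec$ read as $\le$.

On each strip let $z$ depend only on $t$. It takes the node values on the tiles, is affine across the joints, and vanishes for $t\le0$. Above the top tile it decreases affinely to zero over one row height of that stage. Extend $z$ independently of $s$ to the adjacent thirds of the gaps, and interpolate linearly in $s$ across the middle thirds.

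The resulting function is Lipschitz continuous and supported in $\{r_{m+1}\le\rho\le2r_{m-1}\}$. In particular $z\in V$.

**Lemma 8** *The functions $z=z_{m,i}$, $0\le i\le n$, satisfy*

$$|\partial_1z-\zeta_i|_2+|\partial_2z|_2+|z|_2\lesssim M^{-1}, \tag{20}$$

$$\Phi(z)\le E_{m,i}:=20\,\gamma_{i+1}^2\,\omega\ell\,q^{-2}=\omega^6M^{62+o(1)}. \tag{21}$$

**Proof.** The support of $z$ has $(s,t)$-area $\lesssim\omega^2M^8$. On it,

$$\beta'\le b\le\beta_{m-1},\qquad|Dz|\lesssim\omega/h'\lesssim M^7,\qquad\nu\le\omega^{2-o(1)},\qquad|\eta_s|\le\omega^{1-o(1)} .$$

The increment of $z$ is $\omega A_k^i$ across each capacitor of cell $k$. It is $\omega'B^i/q'$ across each capacitor of stage $m+1$. Hence $\partial_1z=\zeta_i$ on the capacitors. There are two other contributions to $\int z_t^2/\nu\,ds\,dt$.

- The first comes from the continuation of the capacitors into the gaps. Its relative width is at most $4\omega/\ell$, or $4\omega'/\ell'$ in stage $m+1$. There $\nu$ is at least as large as in the capacitor. This contribution is $\lesssim M^{-2}$.
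- The second comes from the remaining joints and from the layers above the top tiles, in the stages $\tilde m\in\{m-1,m,m+1\}$. Each strip has $\lesssim1$ of these, of height at least $\hat h_{\tilde m}$. This contribution is $\lesssim\omega^2\max_{\tilde m}r_{\tilde m}/(\hat h_{\tilde m}\beta')\lesssim M^{-2}$.

This proves the bound for $\partial_1z-\zeta_i$. By (11), $|\partial_2z|_2+|z|_2\le\omega^{1-o(1)}$, and (20) follows.

Next, $z_t\ge0$ across all diodes and capacitors. Across the other joints and above the top tiles, $|z_t|\le q\omega/\ell'\le\frac12$. So Lemma 5(b) applies everywhere.

The function $z$ is constant on the support of $\psi_Q$ for every tile and every strong link. Therefore

$$\Phi(z)\le4\int b^2|Dz|^2ds\,dt+4\sum_{Q\text{ weak}}\gamma_Q^2\int_{\operatorname{supp}\psi_Q}|Dz|^2ds\,dt .$$

The first term is $\lesssim\omega^4M^{22}\cdot M^{14}\cdot\omega^2M^8=\omega^6M^{44}$.

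The weak links of stage $m+1$ have $\gamma_Q\lesssim\omega^2M^{28}$, area $\lesssim\omega^2$ and $|Dz|\lesssim M$. They contribute $\lesssim\omega^6M^{58}$. On the weak links of all stages other than $m$ and $m+1$, $z$ vanishes.

In stage $m$ we have $P_k-R_k=\omega(k-i)_+/q$. The links $L_k$ therefore contribute at most

$$4\,\omega\ell\,q^{-2}\sum_{k>i}\gamma_k^2(k-i)^2\le12\,\gamma_{i+1}^2\,\omega\ell\,q^{-2}.$$

Adding these bounds gives (21). □

### 4.5 Functions with small energy

The next lemma says that every function of small energy approximately obeys the circuit (13).

**Lemma 9** *Let $1\le i\le n$, $\|v\|\le1$ and $\Phi(v)\le E_{m,i-1}$. Then, with $C$ independent of $m$, $i$ and $v$,*

$$(\partial_1v,e_k)\ge-M^{-1/2}\quad(1\le k\le n),\qquad\sum_{k\le i}(\partial_1v,e_k)\le(\partial_1v,\bar e')+\frac Cq .$$

**Proof.** We consider only the tiles of stages $m$ and $m+1$, excluding the wide strip of stage $m+1$, and the links between these tiles. Their strips have width at least $\ell'=\omega M^{1+o(1)}$.

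*Nodes.* Let $W$ be the union of the cores and the strong links. Then $|W|\lesssim\omega^2M^6$, and $\nu\ge\bar\gamma'=\omega^2M^{48+o(1)}$ on $W$. By Lemma 5(a),

$$\int_W\varphi(|Dv|)\,ds\,dt\lesssim\omega^2M^{-34}.$$

Since $y\le\sqrt{2\varphi(y)}+2\varphi(y)$, it follows that

$$\int_W|Dv|\,ds\,dt\lesssim\omega^2M^{-14}. \tag{22}$$

The remaining part $W_1$ of the tiles has area $\lesssim r\tau$, and $\nu\le C\bar\gamma$ there. From $\int v_t^2/\nu\,ds\,dt\le1$ we obtain

$$\int_{W_1}|v_t|\,ds\,dt\le\Big(\int_{W_1}\nu\,ds\,dt\Big)^{1/2}\lesssim\omega^2M^{-8}.$$

Consequently $\bar v_I$ oscillates by $\lesssim\omega M^{-9}$ on each tile.

If a link joins the strips over $I$ and $\tilde I$, then $|\bar v_I(t)-\bar v_{\tilde I}(t)|$ is at most the integral of $|v_s|$ over both intervals and the gap. We average this over the height of the link. By (22), for a strong link the mean difference is $\lesssim\omega M^{-15}$.

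Each node consists of $\lesssim M$ of the tiles under consideration. Hence we can assign to it a number, again denoted by its name, from which $\bar v_I$ differs by $\lesssim\omega M^{-8}$ on all these tiles.

*The weak link $L_i$.* Its area is $\frac32\omega\ell$, and $\nu\ge\gamma_i$ on it. Let $y$ be the mean of $|Dv|$ over $L_i$. Jensen's inequality, Lemma 5(a) and (21) give

$$\varphi(y)\le\frac{C\,E_{m,i-1}}{\gamma_i^2\,\omega\ell}\le\frac C{q^2}.$$

Thus $y\le C/q$. The gap has length $3\omega$, so the preceding averaging argument yields

$$|P_i-R_i|\le C\omega/q. \tag{23}$$

*Diodes and capacitors.* By Lemma 5(c), the upward increment of $\bar v_I$ across any of them is at least

$$-\hat h-2E_{m,i-1}/\ell'\ge-2\omega M^{-2}.$$

In view of (18), this proves the first assertion. It also shows that each relation $X\prec Y$ in (13), for the nodes considered, implies $X\le Y+3\omega M^{-2}$.

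*Summation.* In the following chain, $\preceq$ means $\le$ up to an error $\lesssim\omega M^{-1}$. By (13), $w_{kl}\preceq P_k-P_{k-1}$ for every $l$. Hence (18), (23) and $R_i\prec P'_{n'}$ give

$$\omega\sum_{k\le i}(\partial_1v,e_k)\preceq P_i-P_0\preceq P'_{n'}-P_0+C\omega/q .$$

In stage $m+1$ we follow the series connection. It contains $\lesssim M$ diodes, so

$$P'_{n'}-P_0=\sum_k\Big(\sum_{l}\big(P'^{\,+}_{kl}-P'^{\,-}_{kl}\big)+\sum_{l<M'}\big(P'^{\,-}_{k,l+1}-P'^{\,+}_{kl}\big)\Big)\preceq\sum_{k,l}w'_{kl}=\omega\,(\partial_1v,\bar e').$$

The accumulated error is smaller than $\omega/q$. This proves the second assertion. □

**Theorem 2** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $0<\alpha<1/3$ and $\varepsilon>0$. There exist an affine function $g$ and a function $p$ with compact support in $\Omega$ such that:*

*(i) $p\in C^{0,\tilde\alpha}(\bar\Omega)$ for all $\tilde\alpha<1/3$, and $\|p\|_{C^{0,\alpha}}<\varepsilon$;*

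*(ii) problem (1) has a unique solution $u^*\in K$, which is continuous and of class $C^2$ outside one point;*

*(iii) for every sequence $\{\chi_k\}$ satisfying (2), there is an open dense set of starting points $u^1\in K$ for which $u^k$ converges to $u^*$ weakly but not strongly in $H^1(\Omega)$.*

**Proof.** Lemma 6 gives (i) and (ii). By Lemma 4, it suffices to verify Assumption 2.

Arrange the pairs $(z_{m,i},E_{m,i})$, with $m$ large and $0\le i\le n_m$, in lexicographic order. Condition (2-i) follows from (20), Lemma 7 and the shrinking of the supports. Condition (2-ii) is (21), and clearly $\sum E_{m,i}<\infty$.

Let $1\le i\le n$, $\|v\|\le1$ and $\Phi(v)\le E_{m,i-1}$. Then (19), (20) and Lemma 9 give

$$\langle v,z_{m,i-1}-z_{m,i}\rangle\le\frac{C\lambda_i}q+(n+1)M^{-1/2}.$$

At the passage to the next stage, (20) and Lemma 7 give, for all $\|v\|\le1$,

$$\langle v,z_{m,n}-z_{m+1,0}\rangle\le2q^{-1/2}+M^{-1/2}.$$

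Since $\sum_i\lambda_i\le1$, the right-hand sides belonging to stage $m$ add up to $O(q_m^{-1/2})=O(m^{-3/2})$. This is summable, and (2-iii) holds. □

If $\Gamma$ is smooth with $\kappa>0$, these problems satisfy (1-i)–(1-iii). So the exponent in (1-iv) cannot be lowered. By density, the starting point in Theorem 2 can be taken smooth, and hence both parts of Theorem 1 fail below $1/3$.

**Remark 2** The Sobolev gradient method $u^{k+1}=u^k-\lambda_k\nabla_VJ(u^k)$, cf. [14], with $0<\underline\lambda\le\lambda_k\le1$, has nonexpansive steps. It satisfies (5) with $\chi_k=1/(2\lambda_k)$, and (4) with $\sigma(v^k)$ in place of $\sigma(v^{k+1})$. Therefore Theorem 1(i) and Theorem 2 hold for this method too. ◇

**Remark 3** The failure persists under accurate discretization. Let $\Omega$ be a polygon, and let $\hat u^k$ be the iterates of the method of [10], with affine finite element spaces $K^k\subset K$, tolerances $\delta_k$ and $\hat u^1=u^1$. Céa's lemma and nonexpansiveness give

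$$\|\hat u^{k+1}-u^{k+1}\|\le\|\hat u^k-u^k\|+C\big(\operatorname{dist}(u^{k+1},K^k)+\delta_k\big).$$

Take $u^1$ as in Theorem 2(iii). If the meshes are so fine and the tolerances so small that these errors add up to less than $\lim\|u^k-u^*\|$, then $\hat u^k$ does not converge strongly to $u^*$. ◇

## 5 Conclusion

For the exact method on smooth planar problems that are solvable in $H^1$ and satisfy Serrin's strict condition, the threshold for guaranteed strong convergence is the Hölder exponent $1/3$, and the endpoint belongs to the convergent side. Below this exponent, weak convergence in $H^1$ is all that can be asserted, even for arbitrarily small curvature and affine boundary values.

Both proofs turn on the same scaling. At a vertical tangent plane, a graph with finite Dirichlet integral can be almost as flat as $x_1=t^3$, but no flatter. Curvature in $C^{0,1/3}$ forces at least this flatness and so excludes such points. Slightly rougher curvature leaves room for the network of Section 4.

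The results do not cover obstacles or higher dimensions, and Theorem 1 does not cover discretized iterations. It also remains undecided here whether strong convergence can fail for $p=0$, when rough boundary values or a nonconvex domain lead to a solution in $H^1$ with unbounded gradient.

## References

[1] Baillon, J.-B. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal. 28* (1978), 369–376.

[2] Bauschke, H. H., Matoušková, E., and Reich, S. Projection and proximal point methods: convergence results and counterexamples. *Nonlinear Anal. 56* (2004), 715–738.

[3] Bauschke, H. H., and Tung, T. T. A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026).

[4] Bruck, R. E. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *J. Funct. Anal. 18* (1975), 15–26.

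[5] Gilbarg, D., and Trudinger, N. S. *Elliptic Partial Differential Equations of Second Order.* 2nd ed., Springer, Berlin, 1983.

[6] Giusti, E. *Minimal Surfaces and Functions of Bounded Variation.* Birkhäuser, Boston, 1984.

[7] Grisvard, P. *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston, 1985.

[8] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim. 29* (1991), 403–419.

[9] Hundal, H. S. An alternating projection that does not converge in norm. *Nonlinear Anal. 57* (2004), 35–61.

[10] Kaplan, A., and Tichatschke, R. *Proximal Point Method and Elliptic Regularization.* Forschungsbericht 2007-2, Universität Trier, 2007.

[11] Ladyzhenskaya, O. A., and Ural'tseva, N. N. *Linear and Quasilinear Elliptic Equations.* Academic Press, New York, 1968.

[12] Maggi, F. *Sets of Finite Perimeter and Geometric Variational Problems.* Cambridge University Press, 2012.

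[13] Martinet, B. Régularisation d'inéquations variationnelles par approximations successives. *RIRO 4* (1970), 154–159.

[14] Neuberger, J. W. *Sobolev Gradients and Differential Equations.* Lecture Notes in Math. 1670, Springer, Berlin, 1997.

[15] Okochi, H. A note on asymptotic strong convergence of nonlinear contraction semigroups. *Proc. Japan Acad. Ser. A 56* (1980), 83–84.

[16] Rockafellar, R. T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim. 14* (1976), 877–898.

[17] Serrin, J. The problem of Dirichlet for quasilinear elliptic differential equations with many independent variables. *Philos. Trans. Roy. Soc. London Ser. A 264* (1969), 413–496.

[18] Svensson, L. J., and Koller, J. G. Driving a capacitive load without dissipating $fCV^2$. In *Proc. IEEE Symposium on Low Power Electronics* (1994), pp. 100–101.
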